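# Relaxation vs. Discretization: A (10/9+ε)-approximation and APX-hardness for effective resistance network design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing at most $k$ edges of a graph to minimize the effective resistance between two terminals is a quadratic optimization problem with an $\ell_0$-norm constraint. Chan, Lau, Schild, Wong and Zhou proved that it is NP-hard and gave an 8-approximation, using a convex relaxation whose integrality gap is at least 2. We show that 2 is not a barrier for the problem: for every fixed $\varepsilon>0$ it has a deterministic polynomial-time $(10/9+\varepsilon)$-approximation. We also show that it has no polynomial-time approximation scheme unless P = NP. The algorithm is motivated by the penalty form of the perspective relaxation, and resembles the two-level reformulation, that Dong, Chen and Linderoth developed for variable selection. A current is written as a common scale times an integer flow. On the integers, a square plus a moderate $\ell_0$ penalty is already convex, so the penalized inner problem can be solved exactly. This suffices when $k$ is large compared with the distance between the terminals. In the remaining case we obtain an approximation scheme by dynamic programming over intersections of metric balls.

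**Keywords** Effective resistance · network design · perspective relaxation · approximation algorithms

**Mathematics Subject Classification** 90C27, 90C35, 68W25

## 1 Introduction

We study the cardinality-constrained quadratic program
$$\zeta:=\min_f\ \|f\|_2^2\quad\text{s.t.}\quad f\text{ is a unit } s\text{–}t\text{ flow in }G,\quad \|f\|_0\le k. \tag{ER}$$
Here $G=(V,E)$ is a connected undirected graph, $s\ne t$ are vertices, and $\|f\|_0$ counts the edges that carry flow. By Thomson's principle, $\zeta$ is the least $s$–$t$ effective resistance of a subgraph with at most $k$ edges, each edge being a unit resistor. We write $d$ for the distance from $s$ to $t$ and assume $d\le k\le|E|$. For $k=d$ the solution is a shortest path, and for $k=|E|$ it is the electrical flow.

The problem was introduced by Chan, Lau, Schild, Wong and Zhou [7]; see also [6]. They proved that it is NP-hard and solved it exactly on series-parallel graphs. For general graphs they gave a randomized 8-approximation, and a $(2+O(\varepsilon))$-approximation when $k\ge 2d/\varepsilon^{10}$. To our knowledge these are the best published guarantees. Both algorithms sample paths independently from a convex relaxation. That relaxation has integrality gap at least 2, so comparison with its value cannot give a ratio below 2 for all budgets. The only inapproximability result in [7] needs non-uniform resistances and the small-set expansion conjecture. It thus remained open whether the factor 2 can be beaten on general graphs, and whether (ER) has a polynomial-time approximation scheme (PTAS).

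Quadratic problems with $\ell_0$ terms are also central in statistical variable selection. Dong, Chen and Linderoth [8] wrote the perspective relaxation [10, 11] of such a problem in penalty form, recovering the minimax concave penalty and the reverse Huber penalty of [14]. We use this penalty form as motivation, and three of their observations have analogues here. First, the relaxed penalty equals the $\ell_0$ penalty outside an interval around zero, and the curvature of the quadratic term pays for its concavity. Second, writing the unknown as a scale times a discrete vector gives a two-level problem with a combinatorial inner level. Third, a relaxed solution can be read as the moments of a rescaled discrete random vector. In [8] the inner problem is Max-Cut. For (ER), with one scale shared by all edges, it becomes a minimum-cost flow problem.

Our aim is to answer both open questions. Section 2 develops the two-level formulation and its probabilistic interpretation. Section 3 gives an algorithm whose guarantee tends to $10/9$ as $k/d$ grows (Theorem 1). Section 4 gives a PTAS when $k/d$ is bounded, and hence **a $(10/9+\varepsilon)$-approximation for all instances** (Theorem 3). Section 5 shows that **(ER) has no PTAS unless P = NP** (Theorem 4).

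Throughout, $G$ has $n$ vertices, $m$ edges and no loops, and its edges are oriented arbitrarily. For $x\in\mathbb R^E$, $\operatorname{div}x\in\mathbb R^V$ is outflow minus inflow, and $\|x\|_2^2$ is the *energy* of $x$. A flow of value $\nu$ satisfies $\operatorname{div}x=\nu(\chi_s-\chi_t)$, where $\chi_v$ is a unit vector. The set of integer flows of value $N$ is $\mathcal I_N$. We say that $x$ *conforms* to $y$ if each $x_e$ lies between $0$ and $y_e$. By flow decomposition [1], every $y\in\mathbb Z^E$ is a sum of signed incidence vectors of cycles and paths that conform to $y$, each path leading from a vertex of positive divergence to one of negative divergence. The closed ball in the graph metric is $B(c,r)$, and $E[U]$ is the set of edges with both ends in $U$.

## 2 Exact Convexification on a Lattice

The relaxation used in [7] is the perspective relaxation of (ER),
$$\min\Big\{\sum_e f_e^2/z_e\ \Big|\ f\text{ is a unit flow},\ z\in[0,1]^E,\ \sum_e z_e\le k\Big\}.$$
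If $G$ consists of two disjoint paths of length $d$ and $k=2d-1$, its value is $d^2/k$, whereas $\zeta=d$. This is the gap of 2.

Now price each edge at $\lambda\ge0$, so that its true cost is $\phi_\lambda(x):=x^2+\lambda\mathbb 1_{x\ne0}$. The penalty form of the relaxation [8, 14] replaces this cost by
$$\min_{0\le z\le1}\Big\{\frac{x^2}{z}+\lambda z\Big\}=\begin{cases}2\sqrt\lambda\,|x|,& x^2\le\lambda,\\ x^2+\lambda,& x^2>\lambda.\end{cases}$$
The two costs differ only when $0<|x|<\sqrt\lambda$. Instead of relaxing the cost, we may therefore restrict the currents to a lattice that steps over this interval. Writing $f=h/N$ leads to the inner problem
$$\zeta_N:=\min\big\{\|h\|_2^2/N^2\ \big|\ h\in\mathcal I_N,\ \|h\|_0\le k\big\}. \tag{ER$_N$}$$
It is feasible, since all $N$ units may follow one shortest path. Two questions arise.

1. For which penalties is the inner problem tractable?
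2. How much is lost by restricting the currents to a lattice?

### 2.1 The Penalized Inner Problem

Let $\Phi_\lambda(h):=\sum_e\phi_\lambda(h_e)=\|h\|_2^2+\lambda\|h\|_0$, and define
$$P(N,\lambda):=\min_{h\in\mathcal I_N}\Phi_\lambda(h).$$

**Proposition 1.** *Let $0\le\lambda\le2$. Then $\phi_\lambda$ is convex on $\mathbb Z$, and $P(N,\lambda)$ is nondecreasing in $N$. For rational $\lambda$, a minimizer can be computed in time polynomial in $m$, $N$ and the encoding length of $\lambda$.*

*Proof.* The function $\phi_\lambda$ is even, and its increments on the nonnegative integers are $1+\lambda,3,5,\dots$. They are positive and nondecreasing, which gives convexity.

Subtracting a conforming cycle or path from a flow lowers $\Phi_\lambda$. Hence a minimizer is a sum of $N$ conforming $s$–$t$ paths, and removing one of them proves monotonicity. To find a minimizer, replace each edge by $N$ unit-capacity arcs in each direction, with the first $N$ increments as costs, and compute a minimum-cost flow [1]. ∎

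On the integers, convexity thus extends beyond the range $\lambda\le1$ in which the perspective penalty is exact. Our algorithm works at the endpoint $\lambda=2$.

### 2.2 A Probabilistic Interpretation of the Discretization

Let $\psi$ be the piecewise linear function that agrees with $x^2$ on $\mathbb Z$. Then $\psi(x)=x$ on $[0,1]$, $\psi(x)=3x-2$ on $[1,2]$, and $\psi(x)\le x^2+1/4$ everywhere.

**Proposition 2.** *Let $f$ be a unit flow and let $\nu\ge1$ be real. There is a random integer flow $h$, of value $\lfloor\nu\rfloor$ or $\lceil\nu\rceil$, such that for every edge $e$,*
$$\mathbf E h_e=\nu f_e,\qquad \mathbf E h_e^2=\psi(\nu|f_e|),\qquad \mathbf P(h_e\ne0)=\min\{1,\nu|f_e|\}.$$

*Proof.* Extend $\nu f$ to a circulation by an arc from $t$ to $s$. The circulations lying between its entrywise floor and ceiling form an integral polytope [1]. Write the given circulation as a convex combination of vertices, and sample a vertex accordingly. Each $h_e$ has mean $\nu f_e$ and takes only the values $\lfloor\nu f_e\rfloor$ and $\lceil\nu f_e\rceil$. This determines its distribution. ∎

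Fix an optimal solution $f^*$ of (ER), with support $S$, and put $\alpha_e:=|f^*_e|$. Thus $\zeta=\sum_{e\in S}\alpha_e^2$ and $|S|\le k$.

**Proposition 3.** *We have $\zeta\ge d^2/k$. For every integer $N\ge1$,*
$$\zeta\le\zeta_N\le\Big(1+\frac{k^2}{4N^2d^2}\Big)\zeta. \tag{1}$$
*For every real $\nu\ge1$ and every $\lambda\in[0,2]$,*
$$P(\lfloor\nu\rfloor,\lambda)-\lambda k\le\sum_{e\in S}\big[\psi(\nu\alpha_e)-\lambda(1-\nu\alpha_e)_+\big]. \tag{2}$$

*Proof.* The $d$ cuts between consecutive distance layers around $s$ are disjoint, and each carries one unit of flow. So $d\le\|f^*\|_1\le\sqrt{k\zeta}$.

Apply Proposition 2 to $f^*$. The random flow is supported in $S$. For $\nu=N$ its expected energy is at most $N^2\zeta+k/4$, and (1) follows from $\zeta\ge d^2/k$. For general $\nu$, monotonicity gives
$$P(\lfloor\nu\rfloor,\lambda)\le\mathbf E\,\Phi_\lambda(h)=\sum_{e\in S}\big[\psi(\nu\alpha_e)+\lambda\min\{1,\nu\alpha_e\}\big].$$
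Subtracting $\lambda k\ge\lambda|S|$ yields (2). ∎

By (1), the two-level formulation $\zeta=\inf_N\zeta_N$ is exact. Both bounds compare with the true optimum, so the integrality gap does not limit them.

## 3 Large Budgets: Rounding by Patching

A minimizer of $\Phi_\lambda$ need not use exactly $k$ edges. We meet the budget by moving from one minimizer toward another, one edge at a time. The order of the edges comes from the gasoline puzzle, which Berger, Bonifaci, Grandoni and Schäfer [5] used in the same way for budgeted matching.

**Lemma 1.** *Let $\lambda\in[0,2]$, $N\ge2$ and $N'\in\{N,N+1\}$. Suppose that $h$ and $h'$ attain $P(N,\lambda)$ and $P(N',\lambda)$, and that $\|h\|_0\le k<\|h'\|_0$. Then one can compute, in time polynomial in $m$ and $N$, a flow $\hat h\in\mathcal I_{N-1}$ with*
$$\|\hat h\|_0\le k,\qquad \|\hat h\|_2^2\le P(N',\lambda)-\lambda k.$$

*Proof.* Decompose $h'-h$ into conforming pieces: cycles, together with one $s$–$t$ path if $N'=N+1$. Let $x$ be the sum of any subset of the pieces. Since $x$ conforms to $h'-h$, convexity on each edge gives
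$$\Phi_\lambda(h+x)+\Phi_\lambda(h'-x)\le\Phi_\lambda(h)+\Phi_\lambda(h').$$
One of $h+x$ and $h'-x$ has value $N$ and the other has value $N'$. Both are therefore minimizers, and $\Phi_\lambda(h+x)\le P(N',\lambda)$.

Add the pieces to $h$ one at a time until the support first exceeds $k$. This gives flows $g$ and $g'$ that differ by a single piece, with $\|g\|_0\le k<\|g'\|_0$. Both have value at least $N$ and cost at most $P(N',\lambda)$.

List the edges of this piece in order as $e_1,\dots,e_L$. Put $\delta_i:=\phi_\lambda(g'_{e_i})-\phi_\lambda(g_{e_i})$, and let $\bar\delta$ be the mean of the $\delta_i$. Choose $i_0$ to maximize $\sum_{i\le i_0}(\delta_i-\bar\delta)$. Starting after $i_0$ and proceeding cyclically, switch the edges from their values in $g$ to their values in $g'$. By the choice of $i_0$, the vector $g^j$ obtained after $j\le L$ switches satisfies
$$\Phi_\lambda(g^j)\le\Phi_\lambda(g)+j\bar\delta\le\max\{\Phi_\lambda(g),\Phi_\lambda(g')\}\le P(N',\lambda).$$
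Each switch changes the support size by at most one. So $\|g^j\|_0=k$ for some $j$, and then $\|g^j\|_2^2\le P(N',\lambda)-\lambda k$.

Either the switched or the unswitched edges form a subpath of the piece, possibly empty. Hence $\operatorname{div}g^j=\nu(\chi_s-\chi_t)+\chi_v-\chi_w$ for some $\nu\ge N$ and some vertices $v,w$. A conforming decomposition of $g^j$ thus contains at least $N-1$ paths from $s$ to $t$. Let $\hat h$ be the sum of $N-1$ of them. It conforms to $g^j$, so its support and energy are no larger. ∎

**Lemma 2.** *Let $N\ge2$, and suppose we are given a minimizer for $P(N,2)$ with at most $k$ nonzero entries. Then one can compute, in time polynomial in $m$ and $N$, a flow $\hat h\in\mathcal I_{N-1}$ with $\|\hat h\|_0\le k$ and $\|\hat h\|_2^2\le P(N,\lambda)-\lambda k$ for some $\lambda\in[0,2]$.*

*Proof.* Compute a minimizer for $\lambda=0$. If it uses at most $k$ edges, remove one conforming path and stop.

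Otherwise we use the parametric search of [9]. Maintain minimizers $h^-,h^+$ for parameters $\lambda^-\le\lambda^+$, initially $0$ and $2$, with $\|h^+\|_0\le k<\|h^-\|_0$. The lines $\lambda\mapsto\Phi_\lambda(h^\pm)$ cross at some $\lambda\in[\lambda^-,\lambda^+]$. Compute a minimizer $h$ there. If $h^-$ and $h^+$ are also minimizers, apply Lemma 1 with $N'=N$.

If they are not, the line of $h$ is below both lines at $\lambda$, but is not below the line of $h^\pm$ at $\lambda^\pm$. Its slope therefore satisfies $\|h^+\|_0<\|h\|_0<\|h^-\|_0$. Replace the appropriate pair $(h^\pm,\lambda^\pm)$ by $(h,\lambda)$. The slopes are integers, so there are at most $m$ rounds. ∎

We combine two scales, because a current that is badly placed on one lattice is better placed on the other.

> **Algorithm 1** (for $k\ge9d$)
>
> 1. For $N=1,\dots,5k$, compute a minimizer $h^N$ for $P(N,2)$.
> 2. If all of them use at most $k$ edges, return $h^{5k}/(5k)$. Otherwise let $M$ be the least $N$ with $\|h^N\|_0>k$.
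> 3. Apply Lemma 1 to $h^{M-1}$ and $h^M$ with $\lambda=2$. Scale the result to a unit flow $f^{(1)}$.
> 4. Apply Lemma 2 with $N=\lfloor4M/5\rfloor$. Scale the result to a unit flow $f^{(2)}$.
> 5. Return whichever of $f^{(1)}$ and $f^{(2)}$ has less energy.

**Theorem 1.** *If $k\ge9d$, Algorithm 1 runs in polynomial time and returns a feasible solution of (ER) with energy at most*
$$\frac{10}{9}\Big(1-\frac52\sqrt{d/k}\Big)^{-2}\zeta.$$

*Proof.* Suppose the algorithm stops in step 2, and let $N=5k$. By (2), $\|h^N\|_2^2\le P(N,2)\le N^2\zeta+9k/4$. Since $\zeta\ge1/k$, the returned energy is at most $\zeta+0.09/k\le1.09\,\zeta$.

Now suppose that $M$ exists. Every used edge costs at least 3, and all $M$ units could follow a shortest path. Therefore
$$3k<P(M,2)\le(M^2+2)d\le3M^2d.$$
So $M>\sqrt{k/d}\ge3$, and $2\le\lfloor4M/5\rfloor\le M-1$. Both lemmas apply, and they give feasibility and the running time.

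Put $\tilde\psi(x):=\psi(x)-2(1-x)_+$, which equals $3x-2$ on all of $[0,2]$. Before scaling, the two flows have values $M-2$ and $\lfloor4M/5\rfloor-1\ge\frac45(M-\frac52)$. Using (2) with $\nu=M$ and with $\nu=4M/5$, we get
$$\|f^{(1)}\|_2^2\le\frac{\sum_{e\in S}\tilde\psi(M\alpha_e)}{(M-5/2)^2},\qquad \|f^{(2)}\|_2^2\le\frac{25}{16}\cdot\frac{\sum_{e\in S}\psi(4M\alpha_e/5)}{(M-5/2)^2}.$$
We claim that
$$4\tilde\psi(x)+5\psi(4x/5)\le8x^2\qquad\text{for all }x\ge0. \tag{3}$$
There are three cases.

- On $[0,5/4]$ the left side is $16x-8=8x^2-8(x-1)^2$.
- On $[5/4,2]$ it is $24x-18=8x^2-2(2x-3)^2$.
- For $x\ge2$ it is at most $\frac{36}{5}x^2+\frac94\le8x^2$.

Summing (3) over $x=M\alpha_e$ gives
$$\frac59\|f^{(1)}\|_2^2+\frac49\|f^{(2)}\|_2^2\le\frac5{36}\cdot\frac{8M^2\zeta}{(M-5/2)^2}=\frac{10}9\Big(1-\frac5{2M}\Big)^{-2}\zeta.$$
The bound follows from $M>\sqrt{k/d}$. ∎

## 4 Small Budgets: Solving the Inner Problem Exactly

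When $k/d$ is bounded, losing a unit of flow is too expensive. This is the regime of the integrality gap example. On the other hand, (1) shows that a constant $N$ is now enough. We will solve (ER$_N$) exactly for every fixed $N$.

The difficulty is that partial flows computed separately may overlap, in which case their energies do not add. We confine them to disjoint regions taken from a family of polynomial size. Dynamic programs over hierarchies of regions with few crossings are familiar from the traveling salesman problem in Euclidean and doubling metrics [2, 16, 4], and [4] also exploits a bound on the weight of a solution in each ball. Here $G$ is arbitrary, and only the unknown optimal flow has bounded growth.

### 4.1 Growth of an Optimal Flow

Let $h$ be optimal for (ER$_N$). It has no conforming cycle, so it is a sum of $N$ conforming $s$–$t$ paths. Let $X$ be the set of vertices on these paths, and put $\Lambda:=8N^2$.

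**Lemma 3.**

*(a) For every $c\in V$ and every real $r\ge1$, $|X\cap B(c,r)|\le\Lambda r$.*

*(b) Let $a>0$, and let $Y\subseteq X$ consist of at least two vertices with pairwise distances greater than $2a$. Then at least $a|Y|$ vertices of $X$ lie within distance $a$ of $Y$.*

*Proof.* (a) First let $r$ be an integer. Put $B=B(c,r)$, and let $\mu$ count the edges of $E[B]$ used by $h$. From each of the $N$ paths that meets $B$, delete the part between its first and last vertices in $B$. In its place insert a path inside $B$ with at most $2r$ edges.

The retained parts sum to a vector that conforms to $h$ and vanishes on $E[B]$. The inserted parts sum to an integer vector $y$ supported on $E[B]$, with
$$\|y\|_0\le\|y\|_2^2\le\|y\|_\infty\|y\|_1\le2N^2r.$$
So the support size and the energy both drop by at least $\mu-2N^2r$. Optimality forces $\mu\le2N^2r$.

For real $r\ge1$, each vertex of $X\cap B(c,r)$ is an end of a used edge inside $B(c,\lfloor r\rfloor+1)$. There are thus at most $4N^2(r+1)\le\Lambda r$ such vertices.

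(b) The balls $B(y,a)$ for $y\in Y$ are disjoint. The support of $h$ is connected and leaves each of them. It therefore has a vertex at each distance $0,1,\dots,\lfloor a\rfloor$ from each $y$. ∎

### 4.2 A Decomposition by Metric Balls

We use the Hardy–Littlewood maximal inequality [15, Theorem 7.4] in the following form. For a finite measure $\mu$ on $\mathbb R$ and $K>0$, the set of $\rho$ such that $\mu([\rho-a,\rho+a])>Ka$ for some $a>0$ has Lebesgue measure at most $6\mu(\mathbb R)/K$.

**Lemma 4.** *There are integers $p,q,b$, depending only on $N$ and polynomially bounded in $N$, and a rooted tree of vertex sets, called cells, with the following properties.*

1. *The root is $V$, and the depth is at most $\lceil\log_2n\rceil+1$.*
2. *A cell $U$ has at most $p$ children. They are disjoint subsets of $U$, and they cover $X\cap U$ unless $|U|=1$.*
3. *Every cell is an intersection of at most $q$ sets, each a ball or the complement of a ball.*
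4. *For every cell $U$, the sum of $|h_e|$ over the edges with exactly one end in $U$ is at most $b$.*

*Proof.* Put $p:=9\Lambda$ and $K:=48\Lambda$. Let $\ell$ be the least positive integer with $2^\ell>96Kp(\ell+1)$, and put $q:=\ell p$ and $b:=2NKq$.

A *sphere* is a pair $\sigma=(c,\rho)$ of a vertex and a real radius. Its two *sides* are $B(c,\rho)$ and the complement. The function $D_\sigma(v):=|\operatorname{dist}(c,v)-\rho|$ is 1-Lipschitz. Call $\sigma$ *thin* if
$$|\{v\in X: D_\sigma(v)\le a\}|\le Ka\qquad\text{for all }a>0.$$
Call $\sigma$ and $\sigma'$ *$a$-separated* if no $v\in X$ has both $D_\sigma(v)\le a$ and $D_{\sigma'}(v)\le a$.

Each cell $U$ will have a scale $r$, a center $c\in X$ with $U\subseteq B(c,r)$, and a list of at most $q$ thin spheres. The cell will be the intersection of one side of each listed sphere, and each listed sphere will satisfy $D_\sigma(c)\le r$. The root has center $s$, scale $2^{\lceil\log_2n\rceil}$ and an empty list. A cell of scale $1/2$ is a single vertex and is not split. A cell $U$ of scale $r\ge1$ is split as follows.

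*Centers.* Take a maximal set $\{c_1,c_2,\dots\}\subseteq X\cap U$ with pairwise distances greater than $r/4$. By Lemma 3 it has at most $\Lambda(9r/8)/(r/8)=p$ elements.

*Radii.* For $i=1,2,\dots$ we choose $\rho_i\in[r/4,r/2]$ subject to two conditions. The sphere $\sigma_i=(c_i,\rho_i)$ must be thin. It must also be $2^{-\ell}r$-separated from each sphere in the list of $U$ and from $\sigma_1,\dots,\sigma_{i-1}$.

The thinness inequality holds automatically for $a>r/2$, because the set in question lies in $B(c_i,2a)$. For $a\le r/2$ that set lies in $B(c_i,r)$. Apply the maximal inequality to the measure with a unit mass at $\operatorname{dist}(c_i,v)$ for each $v\in X\cap B(c_i,r)$. Thinness then excludes radii of total measure at most $6\Lambda r/K=r/8$.

Next let $\sigma$ be one of the at most $p+q$ earlier spheres, and put $a=2^{-\ell}r$. Let $Y$ be a maximal subset of $\{v\in X:D_\sigma(v)\le a\}$ with pairwise distances greater than $2a$. Every vertex within distance $a$ of $Y$ has $D_\sigma\le2a$. Thinness of $\sigma$ and Lemma 3(b) therefore give $|Y|\le2K$. By maximality of $Y$, the spheres $\sigma_i$ and $\sigma$ are $a$-separated provided that $|\rho_i-\operatorname{dist}(c_i,y)|>3a$ for all $y\in Y$. Separation thus excludes radii of total measure at most
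$$(p+q)\cdot12K\cdot2^{-\ell}r<r/8.$$
The interval $[r/4,r/2]$ has length $r/4$, so a suitable $\rho_i$ exists.

*Children.* The children of $U$ are the nonempty sets
$$U_i:=\big(U\cap B(c_i,\rho_i)\big)\setminus\bigcup_{j<i}B(c_j,\rho_j).$$
They are disjoint and cover $X\cap U$. Give $U_i$ the center $c_i$ and the scale $r/2$. Form its list from the list of $U$ and $\sigma_1,\dots,\sigma_i$ by dropping every $\sigma$ with $D_\sigma(c_i)>r/2$. The sphere $\sigma_i$ is kept. The ball $B(c_i,\rho_i)$ lies entirely on one side of each dropped sphere, and this is the required side because $U_i\ne\emptyset$. So the shorter list still defines $U_i$.

*Length of the lists.* Consider a new cell with center $c$ and scale $r$. Let $\sigma$ be the oldest sphere in its list. Let $\sigma'$ be any other, created when an ancestor of scale $r'$ was split. A dropped sphere never returns, so $\sigma'$ was chosen to be $2^{-\ell}r'$-separated from $\sigma$. But $c\in X$ satisfies $D_\sigma(c)\le r$ and $D_{\sigma'}(c)\le r$. Hence $2^{-\ell}r'<r$, and $r'\in\{2r,4r,\dots,2^{\ell-1}r\}$. Each ancestor contributes at most $p$ spheres, so the list has at most $1+(\ell-1)p\le q$ members. This completes the construction and proves properties 1–3.

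Finally, a used edge that leaves a cell joins the two sides of a listed sphere $\sigma$. Its ends lie in $X$ and have $D_\sigma\le1$. There are at most $K$ such vertices per sphere, and the values $|h_e|$ at any vertex sum to at most $2N$. This proves property 4. ∎

### 4.3 The Dynamic Program and the Main Theorem

**Theorem 2.** *Problem (ER$_N$) can be solved exactly in time $m^{\operatorname{poly}(N)}$.*

*Proof.* Let $\mathcal U$ be the family of all intersections of at most $q$ balls and complements of balls. There are at most $n^2$ distinct balls, so $|\mathcal U|\le(2n^2+1)^q$.

We keep a table whose keys are triples $(U,\beta,j)$ with $U\in\mathcal U$, $\beta\in\mathbb Z^V$, $\|\beta\|_1\le2N+b$ and $0\le j\le m$. The entry at a key is the vector of least energy found so far among integer vectors supported on $E[U]$ with divergence $\beta$ and exactly $j$ nonzero entries. Initially the table is empty.

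In one round we try all choices of:

- a set $U\in\mathcal U$;
- at most $p$ stored vectors $x_i$, possibly none, whose sets $U_i$ are disjoint subsets of $U$;
- an integer vector $y$ supported on $E[U]\setminus\bigcup_iE[U_i]$, with $\|y\|_1\le pb$.

For each choice we form $x=y+\sum_ix_i$ and update the entry at $(U,\operatorname{div}x,\|x\|_0)$, if this is a key. The summands have disjoint supports, so their energies and support sizes add. After $\lceil\log_2n\rceil+2$ rounds we return the best entry with $U=V$, $\beta=N(\chi_s-\chi_t)$ and $j\le k$. Any such entry is feasible for (ER$_N$), and the running time is $m^{\operatorname{poly}(N)}$.

For a cell $U$ of Lemma 4, let $h_U$ be the restriction of $h$ to $E[U]$. By properties 3 and 4, $(U,\operatorname{div}h_U,\|h_U\|_0)$ is a key. We claim that once the number of rounds exceeds the height of $U$, the entry at this key has energy at most $\|h_U\|_2^2$.

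Let $U_i$ be the children of $U$, and put $y:=h_U-\sum_ih_{U_i}$. By property 2, every edge in the support of $y$ joins two different children. So $\|y\|_1\le pb$. The algorithm combines this $y$ with the entries for the children, and the claim follows by induction on the height. At the root it shows that the output is optimal. ∎

**Theorem 3.** *For every $\varepsilon\in(0,1]$, (ER) has a deterministic $(10/9+\varepsilon)$-approximation algorithm with running time $m^{\operatorname{poly}(1/\varepsilon)}$. For every fixed $C$, the instances with $k\le Cd$ admit a PTAS.*

*Proof.* If $k\le Cd$, solve (ER$_N$) with $N=\lceil C/(2\sqrt\varepsilon)\rceil$ by Theorem 2. By (1), this gives a solution of energy at most $(1+\varepsilon)\zeta$.

For a general instance take $C=100/\varepsilon^2$, and use Algorithm 1 if $k>Cd$. Its ratio is at most
$$\tfrac{10}9(1-\varepsilon/4)^{-2}\le\tfrac{10}9\big(1+\tfrac79\varepsilon\big)\le\tfrac{10}9+\varepsilon.\qquad∎$$

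*Remark 1.* Theorem 3 also covers wires of different lengths, where the cost and the resistance of an edge both equal its length. It suffices to subdivide the edges, provided that the lengths are polynomially bounded positive integers.

## 5 Hardness of Approximation

The penalty form also shows where the problem is hard. Under $\phi_1$, a current $u$ costs $u^2+1$ on one edge and at least $u^2/2+2$ on two parallel edges. Currents below $\sqrt2$ therefore prefer not to split. We use two such currents, in the ratio $3:4$, as indivisible jobs. The encoding of matching by load balancing follows [12, 3].

We start from the following theorem of Petrank [13]. An instance of three-dimensional matching has three classes of $\omega$ elements each, and $\tau$ triples with one element from each class. There are constants $\Delta$ and $\gamma>0$ such that, when each element lies in at least one and at most $\Delta$ triples, it is NP-hard to distinguish these cases:

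- **Yes:** there are $\omega$ disjoint triples.
- **No:** any family of disjoint triples has at most $(1-\gamma)\omega$ members.

Note that $\omega\le\tau\le\Delta\omega$.

Create one machine for each triple. Create one small job for each element of the first two classes, and two for each element of the third. A small job has size $21/20$ and is allowed on the triples containing its element. Add $3(\tau-\omega)$ large jobs of size $7/5$, allowed on all machines. Write $u_j$ for the size of job $j$. There are $J=\omega+3\tau$ jobs, and their total size is $T=21\tau/5$.

**Lemma 5.** *In the Yes case some assignment gives every machine load $21/5$. In the No case every assignment has at least $\gamma\omega$ machines whose load differs from $21/5$ by at least $7/20$.*

*Proof.* In units of $7/20$ the sizes are 3 and 4, and the target load is 12. In the Yes case, give each matched triple its four small jobs and every other machine three large jobs.

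In the No case, the machines holding four small jobs are disjoint triples. So at least $4\gamma\omega$ small jobs lie on machines holding one, two or three of them. There are at least $\gamma\omega$ such machines, and their loads are integers not divisible by 4. ∎

**Theorem 4.** *There is a constant $\varepsilon_0>0$ such that approximating (ER) within a factor $1+\varepsilon_0$ is NP-hard.*

*Proof.* Let $W:=\lceil25000(1+3\Delta)/\gamma\rceil$. Put $W_j:=4W$ for small jobs and $W_j:=3W$ for large jobs, so that $W_ju_j$ does not depend on $j$. Build a graph on $s$, $t$, the jobs and the machines by adding:

- a path of $W_j$ edges from $s$ to each job $j$;
- a path of 8 edges from each job to each machine on which it is allowed;
- an edge from each machine to $t$.

All these paths are internally disjoint. Set
$$k:=\sum_j(W_j+8)+\tau,\qquad \mathcal E:=\sum_j(W_j+8)u_j^2+\tau\,(21/5)^2.$$
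In the Yes case, routing each job to its machine gives a flow of value $T$ with $k$ edges and energy $\mathcal E$. We show that in the No case every flow $f$ of value $T$ with $\|f\|_0\le k$ has energy at least $\mathcal E+\gamma\omega/40$. Since $\mathcal E=O(\omega)$, this proves the theorem.

Let $x_j$, $f_{ji}$ and $y_i$ be the signed flows from $s$ to job $j$, from job $j$ to machine $i$, and from machine $i$ to $t$. Put $\xi_j:=x_j-u_j$, and let $n_j$ count the machines $i$ with $f_{ji}\ne0$. Since $\sum_j\xi_j=0$ and $\sum_i(y_i-21/5)=0$, expanding the squares gives
$$\|f\|_2^2-\mathcal E\ \ge\ \|f\|_2^2+\|f\|_0-\mathcal E-k\ =\ \sum_jA_j+8\sum_jC_j+\sum_iB_i, \tag{4}$$
where
$$A_j:=W_j(\xi_j^2-\mathbb 1_{x_j=0}),\qquad C_j:=\sum_if_{ji}^2+n_j-u_j^2-1,\qquad B_i:=(y_i-\tfrac{21}5)^2-\mathbb 1_{y_i=0}.$$

If $x_j=0$, then $\xi_j^2\ge441/400$, so $\xi_j^2-1\ge\xi_j^2/12$. Hence for every job,
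$$A_j\ge W\xi_j^2/4. \tag{5}$$

Next we claim that
$$C_j\ge\frac{n_j+1}{150}\,\mathbb 1_{n_j\ne1}-3|\xi_j|. \tag{6}$$
This follows from $\sum_if_{ji}=x_j$ and $1.05\le u_j\le1.4$.

- If $n_j=0$, then $C_j\ge-2.96$ and $3|\xi_j|=3u_j\ge3.15$.
- If $n_j=1$, then $C_j=x_j^2-u_j^2\ge2u_j\xi_j$.
- If $n_j=2$, then $C_j\ge x_j^2/2+1-u_j^2\ge1-u_j^2/2+u_j\xi_j\ge1/50-3|\xi_j|$.
- If $n_j\ge3$, then $C_j\ge n_j-2.96\ge(n_j+1)/150$.

Assign each job with $n_j=1$ to the machine that receives its flow, and every other job to an arbitrary allowed machine. Call a machine *clean* if no job with $n_j\neq1$ is assigned to it or has nonzero flow to it. At most $Z:=\sum_{j:\,n_j\ne1}(n_j+1)$ machines are not clean.

On a clean machine, $y_i$ differs from the assigned load by at most $\eta_i$, the sum of $|\xi_j|$ over the jobs assigned to it. By Lemma 5, at least $\gamma\omega-Z$ clean machines thus satisfy $|y_i-21/5|\ge7/20-\eta_i$. Every machine has $B_i\ge\frac12(y_i-21/5)^2\ge0$, and these machines have $B_i\ge1/20-\eta_i$. Therefore
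$$\sum_iB_i\ge\frac{\gamma\omega-Z}{20}-\sum_j|\xi_j|. \tag{7}$$

Substitute (5)–(7) into (4). The terms in $Z$ can be dropped because $8/150\ge1/20$. We obtain
$$\|f\|_2^2-\mathcal E\ge\frac{\gamma\omega}{20}+\sum_j\Big(\frac W4\xi_j^2-25|\xi_j|\Big)\ge\frac{\gamma\omega}{20}-\frac{625J}W\ge\frac{\gamma\omega}{40},$$
where the last step uses $J\le(1+3\Delta)\omega$. ∎

## 6 Conclusions

The perspective relaxation of effective resistance design can lose a factor of 2, yet its penalty form is exact on a sufficiently coarse lattice of currents. Optimizing over such a lattice, and treating the scale as an outer variable, gives a ratio approaching $10/9$ for large budgets. For small budgets an optimal integer flow has linear growth in every ball, which allows an exact dynamic program. Currents that fit no common coarse lattice make the problem APX-hard. Unless P = NP, the infimum of the ratios achievable in polynomial time therefore lies in $(1,10/9]$.

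We have not determined this constant. The value $\varepsilon_0$ in Theorem 4 is very small, and we do not claim that $10/9$ is optimal. It would also be useful to remove $\varepsilon$ from the exponent of the running time in Theorem 3. Algorithm 1 needs only minimum-cost flow computations, but the dynamic program is of theoretical interest only.
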